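# Collision-free Movement on Grids: Tight Exponents for the Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Collision-Free Movement to Connectivity* [Molter and Zehavi, 2026], $k$ main robots on an $n$-vertex graph must reach a connected formation among movable obnoxious robots, using at most $c$ moves in total. For grids with a given embedding and $k\le 2^c$, we present a deterministic algorithm with running time
$$2^{\tilde O(c^{2/3}+\sqrt{c\log k})}+n^{O(1)}.$$
The previous bound was $(kc)^{O(c)}+n^{O(1)}$. Neither term in our exponent can be improved by a polynomial factor, unless 3-SAT with $N$ clauses can be solved in $2^{O(N^{1-\delta})}$ time for some $\delta>0$. If $k$ is unrestricted, then grids admit no $2^{o(c)}n^{O(1)}$-time algorithm unless FPT = W[1].

We also settle two questions of Molter and Zehavi: the problem is NP-hard on trees of maximum degree three, and it is W[1]-hard for the parameter $k+c$ on unit disk graphs.

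## 1 Introduction

A team of robots often has to assume a formation in which no robot has a prescribed place. Demaine et al. [4, 5] studied such tasks for robots that may share a position. Molter and Zehavi [19] recently added collision avoidance. In their problem, Collision-Free Movement to Connectivity, $k$ *main* robots have to end on a connected vertex set, and *obnoxious* robots act as movable obstacles. The *energy*, that is, the total number of moves, is bounded by $c$.

Grids are the central case in [19]. There the problem is NP-hard for $k=2$, and a polynomial kernel yields an algorithm with running time $(kc)^{O(c)}+n^{O(1)}$. This algorithm tries all sequences of moves in the kernel. For many problems in the plane, such a search can be replaced by one whose exponent is roughly the square root of the solution size. This suggests the following question.

> **How fast can an energy-optimal movement to a connected formation be computed on a grid?**

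We determine the exponent up to subpolynomial factors for $k\le 2^c$. The answer has two terms, and neither is $\sqrt c$.

### 1.1 Our Contributions

Our main result is the following algorithm (Section 5).

**Theorem 1.** *On grids with a given embedding, Collision-Free Movement to Connectivity can be solved deterministically in $2^{O(q\log^3 q)}+n^{O(1)}$ time, where $q=c^{2/3}+\sqrt{c\log k}+\log k$.*

For $k\le 2^c$, the last term of $q$ is dominated by the second. In Section 4 we show that the first two terms are necessary. We assume the *weak ETH*: there is no $\delta>0$ such that 3-SAT with $N$ clauses can be solved in $2^{O(N^{1-\delta})}$ time.

**Theorem 2.** *Let $\gamma<2/3$. Under the weak ETH, the problem cannot be solved in $2^{O(c^\gamma)}n^{O(1)}$ time on grids, even if $k=O(c)$.*

**Theorem 3.**

*(a) Let $0<\alpha\le1$ and $\gamma<(1+\alpha)/2$. Under the weak ETH, the problem cannot be solved in $2^{O(c^\gamma)}n^{O(1)}$ time on grids, even if $\log k\le c^\alpha$.*

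*(b) Unless FPT = W[1], the problem cannot be solved in $2^{o(c)}n^{O(1)}$ time on grids.*

Together, these theorems give the following.

**Corollary 4.** *Assume the weak ETH and fix $0<\alpha\le 1$. For embedded grids with $\log k\le c^\alpha$, the infimum of all $\gamma$ for which the problem can be solved in $2^{O(c^\gamma)}n^{O(1)}$ time is*
$$\max\{2/3,\ (1+\alpha)/2\}.$$

Thus the number of main robots has no effect on the exponent until it reaches about $2^{c^{1/3}}$.

Molter and Zehavi ask whether the problem is polynomial-time solvable on trees, and whether it is fixed-parameter tractable for $k+c$ on unit disk graphs. We prove hardness in both cases (Sections 4 and 6). The first result also shows that planarity alone is not enough for Theorem 1.

**Theorem 5.** *The problem is NP-hard on trees of maximum degree three. Under the weak ETH, it cannot be solved on such trees in $2^{O(c^\gamma)}n^{O(1)}$ time for any $\gamma<1$, even if $k=O(c)$.*

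**Theorem 6.** *The problem is W[1]-hard for the parameter $k+c$ on unit disk graphs, even if the point set is given.*

We do not address their remaining question, which concerns fixed-parameter tractability for $c$ alone on planar graphs.

### 1.2 Further Related Work

With prescribed destinations, energy minimization is fixed-parameter tractable in $c$ on solid grids [6] and on planar graphs [3]. Geft and Halperin [9] give a linear reduction from 3-SAT to that problem on grids. Geft [8] proves NP-hardness on trees for two classes of robots with prescribed target sets. Like his reduction, our proof of Theorems 2 and 5 uses a bottleneck and two counters. In our setting no targets can be prescribed, and the energy has to stay nearly as small as possible.

Nöllenburg et al. [21] prove fixed-parameter tractability for making a bounded-degree planar graph connected by few local switches. Their algorithm uses first-order model checking, and the dependence on the parameter is an unspecified computable function.

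Our algorithm borrows several ideas:

- Shifted cells are due to Hochbaum and Maass [10].
- Guessing the crossing sequences at cell boundaries goes back to simulations of Turing machines. Loui [12] obtained the exponent $2/3$ in this way for two-dimensional tapes.
- Separators that meet an unknown solution in few vertices appear in [7, 15, 20]. We construct ours by iterative reweighting in the style of Clarkson [1].
- Running times of the form $2^{O(\sqrt{c\log n})}$ appear in work of Tazari [24].

Theorem 3(b) parallels a lower bound for planar Steiner Tree [14].

## 2 Overview of Results and Techniques

**Hardness Results (Section 4).** The two terms correspond to two ways of transmitting information across a grid.

First, a long path of stationary main robots conveys connectivity at no cost. A bundle of $N$ such paths lets $t$ distant gadgets, each with $2^{O(N/t)}$ options, check a formula with energy $O(tN)$. This gives the term $\sqrt{c\log k}$.

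Second, a corridor can be used many times. We pack $N$ gadgets into a square of side $\tilde O(\sqrt N)$ and let them communicate through one vertex, with energy $\tilde O(N^{3/2})$. Messages are encoded by the order in which main and obnoxious robots pass this vertex. On a tree of logarithmic depth, the same protocol needs energy $\tilde O(N)$.

**Collision-Free Movement on Grids (Section 5).** We cover the moves of a solution by disjoint squares of side at most about $c^{1/3}$, such that only $c^{2/3}$ moves pass between squares. Given these moves, each square can be solved by exhaustive search.

The difficulty is to make the formation connected. The squares may be far apart, and naming one of them costs about $\log k$ bits. Moreover, a straight cut may cross many paths of main robots. We therefore use cuts that follow these paths. We show that a small family of such cuts, computed without knowing the solution, contains a balanced cut on which almost all squares are cheap to name.

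**Collision-Free Movement on Unit Disk Graphs (Section 6).** We reduce from Grid Tiling with $\le$. The final formation checks the rows, and the routes of the robots check the columns.

## 3 Preliminaries and Known Results

**Problem Definition.** An instance is a tuple $(G,R,O,c)$. The disjoint sets $R,O\subseteq V(G)$ hold the main and the obnoxious robots, and $k=|R|$. A *plan* is a sequence of steps. In one step, any set of robots may *move* along one edge each. No two robots may occupy the same vertex after a step or use the same edge during a step. The *formation* is the final set of positions of the main robots. A *solution* is a plan with at most $c$ moves whose formation induces a connected subgraph. A vertex is *touched* if some move starts or ends there.

A *grid* is a finite subgraph of the lattice graph on $\mathbb Z^2$. The grids in our reductions are induced subgraphs and come with their embeddings. Logarithms are binary, and $\tilde O$ hides polylogarithmic factors.

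**Hypotheses.** The weak ETH follows from the Exponential Time Hypothesis by sparsification [11]. We avoid the stronger hypothesis, since a $2^{o(N)}$-time algorithm for 3-SAT has recently been announced (see [23, footnote 1]). In Theorem 3(b), $o(c)$ has its usual effective meaning: $c/g(c)$ for a computable, nondecreasing, unbounded function $g$.

**Known Results.** We use the following.

**Lemma 7** ([19, Reduction Rule 1]). *Deleting all vertices at distance more than $c$ from $R$ gives an equivalent instance. In a grid, $O(kc^2)$ vertices remain.*

**Theorem 8** (Miller [18]). *In a simple plane triangulation with $t$ vertices and nonnegative vertex weights, one can find in polynomial time a cycle with $O(\sqrt t)$ vertices whose strict interior and strict exterior each have at most $2/3$ of the total weight.*

## 4 Hardness Results

**Hardness with Many Main Robots.** We begin with Theorem 3. In Colorful Set Cover, we are given nonempty families $\mathcal S_1,\dots,\mathcal S_t$ of subsets of $[m]$. We have to cover $[m]$ with one set from each family.

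**Construction 1.** Add the element $m+j$ to every set of $\mathcal S_j$. Put $m'=m+t$ and $c=\sum_{j=1}^t(4(m+j)+3)$. Rows are numbered from top to bottom.

- For every set, create a *column*, which is a vertical path on rows $0,\dots,4m'+3$. Consecutive columns are $2c+4$ apart.
- For $0\le i\le m'$, create *wire $i$*. This is a horizontal path in row $4i+2$ that starts $2c+4$ units left of the first column and ends in the last column.
- For every column and every element $i$ of its set, create a *branch*. It starts in row $4i$ of the column, goes $c+2$ steps to the left, and then goes two steps up to wire $i-1$.

In every column, row $0$ is empty and rows $4,8,\dots,4m'$ hold obnoxious robots. All other vertices hold main robots.

The graph is an induced grid of polynomial size, and $c=\Theta(t(m+t))$.

**Lemma 9.** *Construction 1 produces a yes-instance if and only if there is a colorful cover.*

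*Proof.* Given a cover, take the column of the set chosen from $\mathcal S_j$ and shift its robots in rows $1,\dots,4(m+j)+3$ up by one. Doing so for every $j$ takes $c$ moves. All wires are still fully occupied by main robots, and every main robot is connected to a wire. If a chosen set contains $i$, then its branch and rows $4i,4i+1$ of its column join wires $i-1$ and $i$. Hence the formation is connected.

Conversely, consider a solution. Every cycle has length more than $c$, so the plan splits into single moves into empty vertices. Thus every hole performs a walk, and these walks have total length at most $c$. The balls of radius $c$ around the initial holes are disjoint trees. In a tree with one hole, moving the hole along an edge and straight back changes nothing. So the effect of each walk is to shift the robots by one position along the path from the initial to the final position of the hole.

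Fix $i\in[m']$. The left ends of all wires are untouched, so the formation contains a path from row $4i-2$ to row $4i+2$. A shortest such path ends with rows $4i,4i+1,4i+2$ of some column. The obnoxious robot from row $4i$ of this column has therefore moved, and it is now in row $4i-1$. Hence the path arrives along a branch, and the set of the column contains $i$. The hole of this column has passed row $4i$, and it ends neither on the branch nor in rows $4i,4i+1,4i+2$. It has therefore made at least $4i+3$ moves.

The columns obtained for $i=m+1,\dots,m+t$ come from different families and use the entire budget. No other hole moves, so their sets also cover $[m]$. ∎

*Proof of Theorem 3.* (a) Take a 3-CNF formula with $N$ clauses, padded to $3N$ variables, and fix $0<\beta<2\alpha/(1+\alpha)$. As in [22], split the variables into $t=\Theta(N^{1-\beta})$ groups of size at most $\lceil N^\beta\rceil$. Represent every assignment to a group by the set of clauses it satisfies.

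Construction 1 gives $c=\Theta(N^{2-\beta})$ and $\log n=O(N^\beta)$. Since $\beta<\alpha(2-\beta)$, we have $\log k\le c^\alpha$ for large $N$. If $\beta$ is close enough to $2\alpha/(1+\alpha)$, then $\gamma(2-\beta)<1$. As also $\beta<1$, a running time of $2^{O(c^\gamma)}n^{O(1)}$ contradicts the weak ETH.

(b) We reduce from Multicolored Clique, which is W[1]-hard in the number $\kappa$ of colors [2]. Name its $M$ vertices by strings of $\lceil\log M\rceil$ bits. Create an element $(i,j,j',r)$ for all distinct colors $i,j,j'$ and every bit position $r$.

For each color pair $\{i,j\}$, create a family with one set for each edge between these colors. Let $v$ be the end of color $i$ of such an edge. For all $j'$ and $r$, the set contains $(i,j,j',r)$ if bit $r$ of $v$ is $1$, and it contains $(i,j',j,r)$ otherwise. The end of color $j$ is treated symmetrically.

The elements $(i,j,j',r)$ and $(i,j',j,r)$ are both covered exactly if the color-$i$ ends of the edges chosen for $\{i,j\}$ and $\{i,j'\}$ agree in bit $r$. So colorful covers correspond to multicolored cliques. We get $c=O(\kappa^5\log M)$, and hence $2^{o(c)}\le f(\kappa)\cdot M$ for a computable function $f$. ∎

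**Hardness with Few Main Robots.** For Theorems 2 and 5, we first encode 3-SAT by words over $\{\mathtt m,\mathtt o\}$. Let $K=16$. A word is *admissible* if each of its prefixes satisfies
$$\#\mathtt m\le K\lfloor \#\mathtt o/K\rfloor .$$
Its *surplus* is $\#\mathtt o-\#\mathtt m$. An *interleaving* of a list of words is a shuffle of prefixes of these words. It *finishes* a word if it uses all of its letters.

**Lemma 10.** *From a 3-CNF formula $\phi$ with $N$ clauses, one can compute in polynomial time $O(N)$ words of length $O(\log N)$ such that*

*(a) $\phi$ is satisfiable if and only if some admissible interleaving finishes a word, and*

*(b) every admissible interleaving has surplus less than $2K$.*

*Proof.* By the standard linear-size transformation, we may assume that every variable occurs at most three times. A *job* is a word $[x,y]=\mathtt m^{K-x}\mathtt o^{K+y}$, which we identify with the vector $(x,y)$. For a bit string $a$, define
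$$\mathrm{send}(a)=[-4,4]\prod_i\big([a_i-3,\,3-a_i]\,[-3,3]\big),$$
$$\mathrm{recv}(a)=[3,-4]\prod_i\big([3-a_i,\,a_i-3]\,[3,-3]\big),$$
except that the very last job of $\mathrm{recv}(a)$ is $[4,-3]$.

Choose distinct addresses of equal length $O(\log N)$: one for each variable $x$, and further addresses $\mathrm{sat}_1,\dots,\mathrm{sat}_N$ and $\mathrm{go}_1,\dots,\mathrm{go}_{N+1}$. The list consists of the following words.

- The start word $\mathtt o^K[4,0]$, the word $\mathrm{send}(\mathrm{go}_1)$, and the goal word $\mathrm{recv}(\mathrm{go}_{N+1})[0,0]$.
- For each variable $x$, the word $\mathrm{send}(x)$.
- For each of the two literals of each variable $x$, the word $\mathrm{recv}(x)$ followed by $\mathrm{send}(\mathrm{sat}_j)$ for each clause $j$ containing the literal.
- For each clause $j$, the word $\mathrm{recv}(\mathrm{sat}_j)\,\mathrm{recv}(\mathrm{go}_j)\,\mathrm{send}(\mathrm{go}_{j+1})$, and two spare words $\mathrm{recv}(\mathrm{sat}_j)$.

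To every word except the goal word, we append the *plug* $[-K,0]$.

*Runs.* A *run* is a shuffle of prefixes of these job sequences in which every partial sum $(u,v)$ is nonnegative in both coordinates. We describe all runs, ignoring the job $[0,0]$. The first job must be $[4,0]$. Suppose that the sum is $(4,0)$ and no send or receive is in progress. Then the next job must open some $\mathrm{send}(a)$, and the job after it must open some $\mathrm{recv}(a')$. The sum is now $(3,0)$.

While $u+v=3$, nothing else can be opened. The jobs of the sender require $u\ge2$ and leave $u\le1$. The same holds for the receiver and $v$, so the two alternate. The first three jobs for bit $i$ lead to
$$(a_i,\,3-a_i),\qquad(3+a_i-a_i',\,a_i'-a_i),\qquad(a_i-a_i',\,3+a_i'-a_i).$$
If $a_i\ne a_i'$, then the run is stuck. Otherwise, the fourth job restores $(3,0)$, or $(4,0)$ after the last bit.

So a run consists of exchanges between a send and a receive with equal addresses, possibly followed by one incomplete exchange. It satisfies $u+v\le4$ throughout and contains no plug.

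Suppose that a run completes $\mathrm{recv}(\mathrm{go}_{N+1})$. Then every clause word has received $\mathrm{sat}_j$ from a literal word. At most one literal word per variable gets past $\mathrm{recv}(x)$, so $\phi$ is satisfiable. Conversely, given a satisfying assignment, execute the words of the true literals. The first $\mathrm{sat}_j$ goes to the clause word, and later ones go to the spare words. Then pass on $\mathrm{go}_1,\dots,\mathrm{go}_{N+1}$. This gives a run that contains the whole goal word.

*Runs and interleavings.* The prefix $\mathtt o^K$ together with $i$ jobs of sum $(u_i,v_i)$ has $\#\mathtt m=Ki-u_i$ and $\#\mathtt o=K(i+1)+v_i$. Hence $\mathtt o^K$ followed by a run is admissible.

Now take an admissible interleaving. List the jobs $J_1,\dots,J_t$ whose last $\mathtt m$ it uses, in the order of these letters, and let $(u_i,v_i)$ be their partial sums. At the last $\mathtt m$ of $J_i$, we have $\#\mathtt m\ge Ki-u_i$ and $\#\mathtt o\le Ki+v_{i-1}$. Therefore
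$$u_i\ge-K\lfloor v_{i-1}/K\rfloor.\tag{1}$$
If $J_1,\dots,J_{i-1}$ is a run, then $0\le v_{i-1}\le4$, and (1) gives $u_i\ge0$. If moreover $i<t$, then $v_i\ge0$, since otherwise (1) gives $u_{i+1}\ge16$, whereas $u_{i+1}\le4+4+4$.

By induction, $J_1,\dots,J_{t-1}$ is a run and $u_t\ge0$. In particular, no listed job is a plug. So only the goal word can be finished, and then the run completes its receive. This proves (a). The surplus is at most $K+u_t+v_t\le K+8$, which proves (b). ∎

We next build a graph in which the robots can pass a central vertex only in an admissible order.

**Construction 2.** Let $b=\Theta(\log N)$ be a multiple of $K$ that bounds the word lengths. For an integer $g\ge1$ chosen later, put $\rho=gb$. Pad the list with plugs to $wg$ words, and split it into $w$ batches of $g$ words. Batch $i$ has $m_i\le\rho$ letters $\mathtt m$ and $o_i\le\rho$ letters $\mathtt o$.

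Take a rooted tree of depth $O(\rho)$ with $w$ distinguished *ports*, in which every vertex lies on a path from the root to a port. Make two copies, the *source hub* and the *target hub*, and join both roots to a new vertex $z$.

*Source lane $i$* has the following parts.

- The *ladder* has two paths, the in-rail and the out-rail. They contain vertices $x_1,\dots,x_g$ and $y_1,\dots,y_g$, respectively, at consecutive distances $b$, and they end in the first and last of these. *Rung $j$* is a path of $b$ new vertices that joins $x_j$ to $y_j$. The vertex $y_g$ is joined to port $i$ of the source hub through one further vertex.
- Rung $j$ holds the $j$th word of the batch, with the first letter nearest to $y_j$. Each $\mathtt m$ is a main robot and each $\mathtt o$ is an obnoxious robot.
- The *queue* is a path attached to $x_1$ and filled with $3\rho+e$ obnoxious robots. Here $e$ is the number of ladder vertices outside the $x_1$–$y_g$ path formed by rung $1$ and the out-rail.

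*Target lane $i$* is an empty path attached to port $i$ of the target hub. It consists of two stem vertices followed by $\rho/K$ *blocks* of $K$ vertices each. We attach the following empty paths to it.

- At the last vertex of each block, a *small pocket* with $K$ vertices.
- At the second stem vertex, a *big pocket* with $2\rho+o_i$ vertices.

Let $D=O(\rho)$ exceed the distance from $z$ of all vertices created so far. Extend each queue by an empty path with $3D$ vertices. The far ends of these paths and of the target lanes are the $2w$ *bases*. *Route $i$* is the shortest path between the bases of source lane $i$ and target lane $i$ that uses rung $1$. Let $n_i$ count the vertices of route $i$ that lie on no earlier route. Attach to the base of source lane $i$ a *reservoir*, which is a path filled with $n_i-m_i$ main robots.

The graph built so far is the *core* $C$. It has $O(w\rho)$ vertices, and their maximum distance from $z$ is some $\Delta=O(\rho)$ with $\Delta>3D$. Attach to every base an *anchor*, which is a path filled with $L=10\Delta+\lceil|C|/w\rceil$ main robots.

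Let $T$ be the union of all routes and anchors. Let $S$ consist of the pockets and the ladder vertices outside $T$. By construction, $|T|=k$ and $|S|=|O|$.

For $v\in C$, the *level* $h(v)$ is $-\mathrm{dist}(v,z)$ on the source side and $\mathrm{dist}(v,z)$ on the target side. On the core, put $p=h$ and $p'=|h+D|$. On the $j$th vertex of the anchor with base $v$, put $p=h(v)-j$ and $p'=p'(v)$. Finally, define
$$\Phi(X,X')=\sum_{v\in X}p(v)+\sum_{v\in X'}p'(v),\qquad c=\Phi(T,S)-\Phi(R,O).$$

We call a move in the core *forward* if it increases the level. Every ladder vertex is reachable from $x_1$ by forward moves. From a rung vertex, there is exactly one forward path to $z$.

**Lemma 11.** *If $\phi$ is satisfiable, then Construction 2 produces a yes-instance.*

*Proof.* We move the robots one at a time, each along a forward path to its final position.

First, we send robots through $z$ in the order of an admissible interleaving that finishes a word. We continue with $3\rho$ queue robots, which pass through the emptied rung. Then we process the source lanes, starting with the lane of that rung. Each lane sends its remaining rung robots, followed by $3\rho$ queue robots unless it has already sent them. After the first $3\rho$ queue robots, the surplus never drops below $\rho\ge K$. So the whole order is admissible.

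Order the block vertices lane by lane, starting in each lane from the far end. The main robots take these vertices in this order. The obnoxious robots fill the small pockets in the corresponding order and then the big pockets, each from its far end. By admissibility, a main robot settles in a block only when the pockets of this block and of all earlier blocks are full. Hence no robot is obstructed. All pockets are filled exactly.

Next, the remaining queue robots fill the ladder vertices outside $T$ in order of decreasing level. Finally, the reservoir robots fill the empty vertices of $T$ in order of decreasing level. A vertex on the source side receives a robot from the first route that contains it. We can reserve enough robots for this, because $n_i$ also counts $\rho\ge m_i$ block vertices. The other vertices can be reached from every reservoir.

The robots end on $T$ and $S$. Every move increases $\Phi$ by one, so there are $c$ moves. ∎

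The next lemma shows that the budget enforces this behavior.

**Lemma 12.** *In every solution, all moves are forward, and all pockets end up filled with obnoxious robots.*

*Proof.* Let $R^*$ and $O^*$ be the final positions of the main and the obnoxious robots. Both $p$ and $p'$ change by at most one along an edge. Hence
$$\Phi(R^*,O^*)\le\Phi(T,S),\tag{2}$$
and equality implies that every move increases $\Phi$ by one.

Each side of $z$ has at most $wL+|C|<k$ vertices. Since $R^*$ is connected, it contains $z$, and it meets every anchor in an initial segment.

In each ladder, $T$ has exactly one vertex per level. Replace it by a vertex of $R^*$ in the same ladder and on the same level whenever there is one. Call the result $T'$, and let $S'$ consist of the pockets and the ladder vertices outside $T'$. Then $\Phi(T',S')=\Phi(T,S)$. Put $X=T'\setminus R^*$.

The set $R^*\setminus T'$ consists of $|X|$ core vertices, each with $p\ge-\Delta$. The complement of $T'$ consists of $S'$, where $0\le p'<2D$, and of the reservoirs, where $p'>2D$. All but at most $|X|$ obnoxious robots end in this complement. So their total $p'$-value is at least that of $S'$ minus $|X|\Delta$. It follows that
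$$\Phi(R^*,O^*)-\Phi(T',S')\ge\sum_{v\in X}\big(-p(v)-2\Delta\big).\tag{3}$$

The $j$th vertex of an anchor contributes at least $j-3\Delta$ to this sum. An anchor whose last $r$ vertices lie in $X$ thus contributes at least $r(L/2-3\Delta)\ge2\Delta r$.

A core vertex contributes at least $-3\Delta$. If $R^*$ meets an anchor, then it contains a path from $z$ to its base, and hence all vertices of $T'$ between $z$ and this base. So every core vertex in $X$ can be charged to an anchor that lies entirely in $X$. Such an anchor receives at most $\Delta$ charges and itself contributes at least $20\Delta^2$.

Consequently, the right side of (3) is positive unless $X=\emptyset$. By (2), we get $R^*=T'$ and then $O^*=S'$, so (2) is an equality. No robot can then move outwards into or along an anchor. As the anchors are full at the end, their robots never move. The other main robots move forward. The obnoxious robots start on levels above $-D$, where increasing $p'$ also means moving forward. ∎

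**Lemma 13.** *If Construction 2 produces a yes-instance, then $\phi$ is satisfiable.*

*Proof.* By Lemma 12, every robot visits $z$ at most once. Write down the kinds of the robots in the order of their visits. Robots that move forward along the same path cannot overtake each other. This has two consequences.

1. The robots of a rung visit $z$ in the order of their word. Any other robot that visits $z$ does so after all robots of the rung it passes through.
2. If a main robot ends on the path from $z$ to a pocket, then it visits $z$ after all robots that end in this pocket.

The pockets receive more obnoxious robots than the rungs contain, so some queue robot visits $z$. By (1.), the shortest prefix $\omega$ that contains all robots of some rung exists, and it is an interleaving that finishes a word.

Call a pocket *complete* in a prefix if all robots that end in it occur in the prefix. Let $\omega'$ be the shortest prefix of $\omega$ in which a big pocket is complete, or $\omega'=\omega$ if there is none.

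By (2.), all main robots of $\omega'$ end in blocks. Moreover, in every prefix of $\omega'$, their number is at most $K$ times the number of complete small pockets. So $\omega'$ is admissible. A complete big pocket would give $\omega'$ a surplus of at least $2\rho\ge2K$, contrary to Lemma 10(b). Hence $\omega'=\omega$, and $\phi$ is satisfiable by Lemma 10(a). ∎

*Proof of Theorems 2 and 5.* The reduction is correct by Lemmas 11 and 13. We have $n=O(w\rho)$. The anchors cancel in the definition of $c$, so $c=O(w\rho^2)$. Regardless of satisfiability, the robots can be matched to $T$ and $S$ along forward paths, and $c$ is the total length of these paths. At least $w\rho$ of the paths end in pockets, so $c\ge w\rho$ and $k=O(c)$.

For Theorem 5, take $g=1$ and a balanced binary hub whose leaves are the ports. The graph is a tree of maximum degree three, and $c=O(N\log^2N)$.

For Theorem 2, take $g=\lceil\sqrt{N/b}\,\rceil$. Then $w=O(\rho)$ and $c=O((N\log N)^{3/2})$. The hub is a path with a port on every sixth vertex. Put $z$ at the origin, and draw the hubs to the right from $(0,-1)$ and $(0,1)$. We describe each lane by horizontal offsets from its port.

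- Source lanes point down. The out-rail has offset $0$. The in-rail, the queue, its extension, and the anchor have offset $-4$. A rung goes two steps right, $b-3$ steps up, and two steps right. The reservoir goes two steps right and then down.
- Target lanes and their anchors point up at offset $0$. Small pockets go two steps right and then up. The big pocket goes two steps left and then up.

This is an induced grid. In both cases, an algorithm with the stated running time would decide $\phi$ in $2^{O(N^{1-\delta})}$ time for some $\delta>0$. ∎

## 5 Collision-Free Movement on Grids

In this section we prove Theorem 1. We may assume $c,k\ge2$.

**Preprocessing.** Apply Lemma 7. Reject if $R$ meets two components of $G$, and otherwise keep only the component that contains $R$. A component of $G[R]$ that neither contains nor is adjacent to a touched vertex is also a component of the formation. At most $2c$ vertices are touched, so we may reject if $G[R]$ has more than $8c+1$ components.

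Let $s=\lceil c^{1/3}\rceil$. Take the full lattice graph on the bounding box of $G$, enlarged by $3s$ on each side. Add a diagonal to each unit square, and add a vertex adjacent to the whole boundary. The result is a plane triangulation $H\supseteq G$. Put
$$\lambda=\lceil\log|V(H)|\rceil=O(\log k+\log c),\qquad q=\lceil c^{2/3}+\sqrt{c\lambda}\,\rceil+\lambda .$$
This agrees with the $q$ of Theorem 1 up to a constant factor. Fix a spanning tree $F$ of $H$ of bounded degree that contains a spanning tree of every component of $G[R]$. Such a tree can be built from lattice edges and one edge to the added vertex.

**Cuts.** A *cut* is a partition $(A,Z,B)$ of $V(H)$ together with a set $P\subseteq Z$ of *portals*, such that

- no edge of $H$ joins $A$ to $B$, and $H[Z]$ is connected, and
- $|P|=O(q)$, and $G[R\cap Z]$ has $O(q)$ components.

The set $Z$ itself may be very large.

**Lemma 14.** *Given a probability distribution $\mu$ on $V(H)$, one can compute in polynomial time a cut with $\mu(A),\mu(B)\le2/3$ and $\mu(Z\setminus P)\le1/q$.*

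*Proof.* Let $t=C_0q^2$ for a sufficiently large constant $C_0$. Root $F$. Repeatedly mark a lowest vertex whose remaining subtree has measure more than $1/t$, and remove this subtree. This creates at most $t$ marks. Also mark one vertex in each component of $G[R]$. Then mark the branching vertices of the smallest subtree of $F$ that contains all marks. There are $O(t)$ marks in total.

The components of $F$ minus the marks are the *pieces*. There are $O(t)$ pieces. Each has measure at most $1/t$ and is attached to the rest of $F$ by at most two edges. Every vertex of $R$ is joined to a mark by a path in $F\cap G[R]$. Hence the vertices of $R$ in one piece induce at most two components in $G$.

Contract the $F$-edges within each piece, keeping loops and parallel edges. We get a connected plane multigraph with $O(t)$ vertices whose faces have length at most three. If it has at most two vertices, we take $Z=V(H)$ with the marks as portals. Otherwise, as long as some face has length at most two, delete one of its edges. This preserves the bound on the face lengths and all adjacencies between distinct vertices. By Euler's formula, $O(t)$ edges remain.

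The second barycentric subdivision of this multigraph is a simple triangulation with $O(t)$ vertices. Apply Theorem 8 to it, with weight $\mu$ on the marks and pieces and weight zero on the new vertices.

Every vertex of the resulting cycle lies in a unique vertex, open edge, or open face of the multigraph. Select the at most three multigraph vertices of that vertex, edge, or face. These are pairwise adjacent, and the selections for consecutive cycle vertices intersect. So we select a connected set of $O(\sqrt t)$ marks and pieces. Let $Z$ be their union, and let $P$ be the set of selected marks.

An edge with two unselected ends is disjoint from the cycle. We can therefore take $A$ and $B$ to be the unselected parts inside and outside the cycle. Finally, $\mu(Z\setminus P)=O(1/\sqrt t)$, which is at most $1/q$ if $C_0$ is large enough. ∎

We need such a cut for a distribution that depends on the unknown solution. Reweighting provides one.

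**Lemma 15.** *One can compute in $q^{O(\lambda)}$ time a family $\mathcal Z$ of cuts with the following property. For every probability distribution $\pi$ on $V(H)$, some cut in $\mathcal Z$ satisfies $\pi(A),\pi(B)\le0.9$ and $\pi(Z\setminus P)\le3/q$.*

*Proof.* A string over three letters, which name the sets $A$, $B$, and $Z\setminus P$, determines a cut as follows. Start with the uniform distribution $\mu$. For each letter, compute the cut of Lemma 14, double $\mu$ on the named set, and normalize. Output the cut of Lemma 14 for the final $\mu$. The family $\mathcal Z$ consists of the outputs for all strings with at most $7\lambda$ letters of the first two kinds and at most $q\lambda$ letters of the third kind. There are $q^{O(\lambda)}$ such strings.

Given $\pi$, build a string by naming, as long as possible, a set that violates the required bound. The quantity $\sum_v\pi(v)\log(1/\mu(v))$ is always nonnegative, and initially it is at most $\lambda$. Doubling on a set $X$ decreases it by
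$$\pi(X)-\log(1+\mu(X)).$$
For $X\in\{A,B\}$, this exceeds $0.9-\log(5/3)>1/7$. For $X=Z\setminus P$, it exceeds $3/q-\log(1+1/q)>1/q$. So the process stops at one of the enumerated strings, and the corresponding cut satisfies all three bounds. ∎

**Squares and Local Plans.** For a shift $\sigma\in\{0,\dots,s-1\}$, partition $\mathbb Z^2$ into $s\times s$ *cells* with lower left corners in $(\sigma,\sigma)+s\mathbb Z^2$. A move between two cells is *crossing*. A *square* of side $p$ is a $p\times p$ block of lattice points within one cell. Its *ring* is the set of its boundary points.

**Lemma 16.** *For every solution, there is a shift with at most $c/s$ crossing moves. For this shift, there is a family $\mathcal Q$ of disjoint squares of total side at most $2c$ that covers all touched vertices. Each square contains a touched vertex, and every non-crossing move stays within one square.*

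*Proof.* Every lattice edge is crossing for exactly one shift, which gives the first claim. Cover each non-crossing move by a square of side two, and each crossing move by two squares of side one. Two intersecting squares of sides $p$ and $p'$ lie in a common square of side $\min\{s,p+p'\}$. Merge such pairs until all squares are disjoint. ∎

A *record* $\Lambda$ is a sequence of nonempty sets of crossing moves. Each move is specified by a directed edge of $G$ and the kind of its robot. The record of a plan lists its crossing moves step by step.

A *local plan* for a square $Q$ and a record $\Lambda$ is a sequence of steps that starts from the initial placement on $Q$. Robots enter and leave $Q$ exactly by the moves of $\Lambda$ that have an end in $Q$. These moves happen in the given order, with one step for each set. No collision may occur on a vertex of $Q$ or on an edge with an end in $Q$. The *cost* of a local plan is its number of moves within $Q$.

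**Lemma 17.** *Suppose that disjoint squares cover all ends of moves in $\Lambda$. Any choice of local plans for these squares combines into a plan in which all robots outside the squares stand still. Its number of moves is the number of moves in $\Lambda$ plus the sum of the costs.*

*Proof.* Process the sets of $\Lambda$ in order. For each square involved in the next set, first execute the internal steps that precede this set. Then execute the steps that contain the set simultaneously in all involved squares. At the end, execute the remaining internal steps. Every possible collision is on a vertex or edge that is checked by one of the local plans. ∎

Let $Y\subseteq Q$ be the final positions of the main robots in a local plan. Its *signature* consists of the ring points in $Y$, their partition by the components of $G[Y]$, and the number of components of $G[Y]$ that avoid the ring. A square of side $p$ has $2^{O(p\log q)}$ signatures. Exchanging a local plan for one with the same signature preserves the connectivity of the formation.

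For every achievable signature, we fix a cheapest local plan as its *representative*. This choice depends only on $Q$ and on the moves of $\Lambda$ at $Q$. The representatives are found by a shortest-path search on pairs consisting of a placement on $Q$ and a position in the record. There are $2^{O(s^2)}$ placements and possible steps. For records of length polynomial in $c$, the search therefore takes $2^{O(q)}$ time.

**The Algorithm.** We try every shift and run a recursion of depth $O(\log c)$. A call receives

- an *open region* $U$,
- a *settled set* $W$ that is disjoint from $U$ and contains all $H$-neighbors of $U$ outside $U$,
- the final positions $Y\subseteq W$ of the main robots in $W$, and
- a record $\Lambda$.

Initially $U=V(H)$, and everything else is empty. The components of $G[Y]$ are called *groups*.

The call explores ways to choose the final positions $Y_U\subseteq U$. The *outcome* of such a choice is the partition of the groups by the components of $G[Y\cup Y_U]$, together with the number of components that contain no group. For each outcome, the call returns the least cost it finds. It tries the following options.

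1. *Stop.* If no move of $\Lambda$ has an end in $U$, then declare all of $U$ *idle* and set $Y_U=R\cap U$, at cost zero.
2. *Split.* If the depth bound has not been reached, choose a cut $(A,Z,B,P)\in\mathcal Z$ and some disjoint squares inside $U$. Append to $\Lambda$ a record whose moves have both ends in $U$. Settle each chosen square by choosing one of its representatives. Settle the other points of $Z\cap U$ as idle, so that they keep their initial contents, and require that none of them is an end of a recorded move. Recurse on the unsettled parts of $U\cap A$ and of $U\cap B$.

The cost of a split is the number of appended moves, plus the costs of the representatives, plus the costs of the two recursive calls. No edge joins the two new regions. So their outcomes are combined by joining the partitions and adding the counts. We then restrict the partition to the old groups, and we add the number of classes without an old group to the count.

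We only try splits that obey the following restrictions. The constants are those from the proof of Lemma 19.

- **(R1)** All but $O(c/q+1)$ of the chosen squares contain a portal.
- **(R2)** The chosen squares have total side $O(q\log q)$.
- **(R3)** At most $c/s$ moves are appended, each within $\ell_\infty$-distance $2c$ of a chosen square.
- **(R4)** After the split, there are $O(q\log^2q)$ groups.

We accept if the initial call returns cost at most $c$ for the outcome with exactly one component.

**Lemma 18.** *If the algorithm accepts, then there is a solution.*

*Proof.* Fix the choices in an accepting recursion tree. The chosen squares are disjoint, and all other points are idle. Concatenate all appended records in preorder.

A move with an end $v$ can only be appended by a call whose region contains $v$. Hence all recorded moves at $v$ are known, in their final order, when $v$ is placed in a square or declared idle. So no recorded move has an idle end, and every representative is a local plan for the concatenated record. Lemma 17 yields a plan with at most $c$ moves, and its formation has one component. ∎

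**Lemma 19.** *If there is a solution, then the algorithm accepts.*

*Proof.* Take the shift and the family $\mathcal Q$ from Lemma 16. By Lemma 17, we may assume that the solution uses a representative in every square. Call two squares *linked* if a crossing move joins them. An *island* is a connected class of linked squares. The union of an island is connected in $H$ and has $\ell_\infty$-diameter at most $2c$. The record of an island is the record of the solution restricted to its moves.

We describe choices that maintain the following invariants.

- Every square of $\mathcal Q$ is inside $U$ or disjoint from $U$, and $Y$ agrees with the solution.
- The record $\Lambda$ is a concatenation of the records of those islands that have a settled square.
- Every other island is inside $U$ or disjoint from $U$.

If $U$ contains no square of $\mathcal Q$, then we stop, which is allowed and agrees with the solution.

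Otherwise, for each $Q\in\mathcal Q$ of side $p$, let $Q^+$ be the concentric $3p\times3p$ block of points. Let $S^+$ be the union of these blocks. Then $|S^+|\le18cs=O(q^2)$. Define $\pi$ by spreading mass $0.98$ uniformly over the ring points of the squares inside $U$, and mass $0.02$ uniformly over $S^+$.

Take the cut that Lemma 15 provides for $\pi$. Choose the squares of $\mathcal Q$ inside $U$ that meet $Z$, with the representatives used by the solution. Append the records of their islands, unless these are already in $\Lambda$. A square or island that avoids $Z$ lies within $A$ or within $B$, so the invariants are maintained.

Initially there are at most $8c$ ring points. Each side keeps at most a fraction $0.9/0.98<0.92$ of those in $U$. So depth $O(\log c)$ suffices. It remains to check the restrictions. Restriction (R3) follows from Lemma 16 and the bound on the diameter of an island.

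*(R1).* Since $H[Z]$ is connected, $Z$ meets the ring of every chosen square, except possibly for one square that contains all of $Z$. Since $\pi(Z\setminus P)\le3/q$, only $O(c/q)$ ring points in $U$ belong to $Z\setminus P$.

*(R2).* Suppose first that $Z\subseteq Q^+$ for some chosen square $Q$. Then all chosen squares lie in a region with $O(s^2)$ points, so their total side is $O(q)$.

Otherwise, for every chosen square $Q$ of side $p$, the set $Z$ contains a path from $Q$ to the outside of $Q^+$. This path has at least $p$ points in $Q^+$. The squares of $\mathcal Q$ are disjoint, so by an area argument a point lies in $Q^+$ for only $O(1)$ squares with side in any range $[2^j,2^{j+1})$. Hence the total side is $O(\log q)\cdot|Z\cap S^+|$. Furthermore,
$$|Z\cap S^+|\le|P|+150\,|S^+|/q=O(q).$$

*(R4).* By (R2) and the depth bound, $O(q\log^2q)$ groups contain or are adjacent to a ring point of a settled square. A group inside a square that avoids the ring is the whole formation, so there is at most one such group.

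Let $\Gamma$ be any other group. Consider the first call that settled a point $v\in\Gamma$, and let $U'$ and $Z'$ be its region and the middle part of its cut. Let $u\in R\cap Z'$ be adjacent to $v$ in $G$. By the choice of $\Gamma$, the point $u$ is not in a settled square. If $u\notin U'$, then $u$ was settled as idle in an earlier call and belongs to $\Gamma$, a contradiction. So $u$ was settled as idle together with $v$, and $u\in\Gamma$.

Repeating this argument shows that $\Gamma$ contains an entire component of $G[R\cap Z']$. Each of the $O(\log c)$ cuts on the recursion path has $O(q)$ such components. This proves (R4). ∎

*Proof of Theorem 1.* Correctness follows from Lemmas 18 and 19. The numbers of options for a split are as follows.

| Choice | Number of options |
|---|---|
| the cut | $q^{O(\lambda)}$ |
| the squares that contain a portal | $s^{O(q)}$ |
| the other squares | $2^{O(\lambda(c/q+1))}$ |
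| the appended record | $q^{O(c/s)}$ |
| the representatives | $2^{O(q\log^2q)}$ |

Each of $\lambda$, $c\lambda/q$, and $c/s$ is at most $q$. So a call tries $2^{O(q\log^2q)}$ splits, and the whole recursion has $2^{O(q\log^3q)}$ calls. By (R4), a call has $2^{O(q\log^3q)}$ outcomes, and combining them takes time of the same form. The original input is only used in the polynomial-time preprocessing. ∎

## 6 Collision-Free Movement on Unit Disk Graphs

We prove Theorem 6 by a reduction from Grid Tiling with $\le$. Its input consists of sets $S_{i,j}\subseteq[M]^2$ for $i,j\in[\kappa]$. The task is to select pairs $(a_{i,j},b_{i,j})\in S_{i,j}$ with $a_{i,j}\le a_{i+1,j}$ and $b_{i,j}\le b_{i,j+1}$. This problem is W[1]-hard in $\kappa$ [2, 16]. We may assume $M\ge\kappa\ge2$.

**Construction 3.** Let $\varepsilon=1/(10M^2)$. A point at *site* $(x,y)\in\mathbb Z^2$ with *label* $(a,b)\in[M]^2$ is placed at $(x-\varepsilon a,\,y-\varepsilon b)$. Two points are adjacent if their distance is at most $1+\varepsilon/2$. Since $1+\varepsilon^2M^2\le(1+\varepsilon/2)^2$, the adjacencies are exactly the following.

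- The points at one site form a clique.
- Label $(a,b)$ at $(x,y)$ is adjacent to label $(a',b')$ at $(x+1,y)$ if $a\le a'$.
- Label $(a,b)$ at $(x,y)$ is adjacent to label $(a',b')$ at $(x,y+1)$ if $b\le b'$.

Put $L=100\kappa^5$ and $c=\kappa^2(\kappa+1)L/2+\kappa^2\le2\kappa^3L$. The *core* has the sites $(i,y)$ with $i\in[\kappa]$ and $0\le y\le\kappa L$.

For $j\in[\kappa]$, the sites $(i,jL)$ form *row $j$*. Site $(i,jL)$ has one point for each label in $S_{i,j}$, and all these points hold obnoxious robots. Every other core site has a point for every label. At each site $(i,0)$, the labels $(1,1),\dots,(\kappa,1)$ hold main robots.

Extend every row to the left and to the right by an *arm* of $2c+1$ sites with one point each. The left arms use label $(1,1)$ and the right arms use label $(M,M)$. Join the left arms by a vertical path with label $(1,1)$ in the next column to the left. The arms and this path are filled with main robots.

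*Proof of Theorem 6.* The construction takes polynomial time, and $k+c$ is bounded by a polynomial in $\kappa$.

Suppose that there is a valid selection. Move the obnoxious robot on each selected point to label $(2,1)$ of the site below it. In column $i$, use the selected points and, strictly between heights $(j-1)L$ and $jL$, the labels $(1,b_{i,j})$. These points form an empty vertical path. Send the $\kappa$ main robots of the column up this path to the selected points, the highest one first. This takes $c$ moves in total. Every row now joins its two arms, so the formation is connected.

Conversely, consider a solution. Bringing $r$ robots from one arm into the core takes at least $r^2/2$ moves. So the core ends with at most $\kappa^2+2\kappa\sqrt{2c}<L$ main robots. Hence no connected set of these robots meets two rows.

Every arm has an untouched vertex, and we fix one. Consider a path in the formation from this vertex of the right arm of row $j$ to that of the left arm. The path enters the core in row $j$ and can leave it only in row $j$. Thus both arms are filled with main robots up to their fixed vertices, and the core contains a path of at least $\kappa$ main robots between them. These paths are disjoint for different rows.

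No robot passes an untouched vertex, so the core ends with exactly $\kappa^2$ main robots. Each of the $\kappa$ paths therefore has exactly one point at each site of its row. Select the labels of these points. Adjacency along the paths gives $a_{i,j}\le a_{i+1,j}$.

Consider the main robots on the core side of the fixed vertices. The sum of their site heights has increased by $\kappa^2(\kappa+1)L/2$. In addition, the $\kappa^2$ obnoxious robots on the selected points have moved. This exhausts the budget. So every move of a main robot goes up by one site, and no other obnoxious robot moves.

The robot that ends at site $(i,\kappa L)$ has therefore come straight up from $(i,0)$, and it has passed each row through the selected point. This gives $b_{i,j}\le b_{i,j+1}$. ∎

## 7 Conclusion

For $k\le2^c$ and under the weak ETH, the exponent of Collision-Free Movement to Connectivity on grids is $c^{2/3}+\sqrt{c\log k}$, in the sense of Corollary 4. Our hardness results for trees and unit disk graphs indicate that Theorem 1 extends to neither of the two generalizations of grids studied in [19]. We leave the following questions open.

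- For $k>2^c$, Theorem 1 only gives time $k^{O((\log\log k)^3)}+n^{O(1)}$. Can the term $\log k$ in $q$ be replaced by a polynomial factor in the running time?
- What is the right exponent on grids when $k$ is constant? Construction 2 needs many main robots.
- Do the lower bounds hold on grids without holes?
- Does a version of Theorem 1 hold for graphs of polynomial growth, as it does for pattern problems [13], or for the other formations considered in [5, 17]?
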